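\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\intX}{{\rm int}(X)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Quadratic droop control without decoupling: a sharp gain threshold for global synchronization near the lossless, unloaded regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the global behavior of a power network in which quadratic voltage droop and first-order frequency droop are coupled through the AC power flow. The voltages form a Lotka-Volterra system, known to be globally stable when the relative angles are frozen at zero. We remove that assumption. For a lossless network with equal no-load frequencies, on any connected graph and with heterogeneous controllers, we prove that the synchronous state is the only stable equilibrium with positive voltages whenever a spectral ratio $\lambda$ is at least $1/2$. For identical controllers without shunts, this means that the droop gain is at most twice the algebraic connectivity. Rings show that the constant is optimal. The remaining obstacle is the extinction of a voltage, for which we find a sharp threshold at each bus. We then give two remedies, valid for $\lambda\ge1/2$ and sufficiently small conductances and frequency mismatches. A small reactive power offset gives almost global synchronization for generic network data. A small random frequency jitter drives every initial state with positive voltages, with probability one, into a prescribed neighborhood of the synchronous state. With jitter, almost surely no voltage tends to zero, even for arbitrary losses, mismatches and gains.
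\end{abstract}

\section{Introduction}\label{sec:int}
After a large disturbance, a network of droop-controlled inverters should return to its operating point without coordination. In a meshed network this may fail even without losses or load: if the voltage magnitudes are held constant, the angles can lock into a stable state in which power circulates around a loop \cite{coletta,wiley}. Real voltage magnitudes sag under such a flow. Whether the network recovers is therefore a question about the joint dynamics of angles and voltages.

For the quadratic droop controller of \cite{spdb}, Jafarian, Sandberg and Johansson \cite{jsj} observed that the voltages obey a Lotka-Volterra system whose interaction matrix depends on the angles. They proved ultimate boundedness for arbitrary angle variations, and convergence from every positive initial state under the {\em decoupling} assumption that all relative angles are zero. They also suggested studying voltage drop as competition between species. This leaves two questions. Does global convergence survive when the angles follow their own droop law? Can a bus be driven to extinction by its neighbors?\\[1mm]
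{\bf Main contributions:} Call the network {\em nominal} if it is lossless and all no-load frequencies agree. We introduce a number $\lambda$, which for identical controllers without shunts is the algebraic connectivity divided by the voltage droop gain. First, we prove that in a nominal network with $\lambda\ge1/2$ almost every trajectory either synchronizes or has a voltage that tends to zero (Theorem \ref{th1}). The graph is any connected graph, and the controllers may all differ. For every $\lambda<1/2$ there is a ring on which this fails (Proposition \ref{pr:ring}). Second, we show that a bus of a nominal network can become extinct if it supplies less than half of its own equilibrium voltage, and cannot if it supplies more than half. Third, for $\lambda\ge1/2$ we obtain global results that tolerate small losses and loads. A small reactive power offset gives almost global synchronization for generic data (Theorem \ref{th2}). A small random frequency jitter gives almost sure capture near the synchronous state, with no genericity assumption (Theorem \ref{th3}). The admissible size of these perturbations depends on the network and is not quantified. That jitter prevents extinction is proved with no restriction on losses, loads or gains (Proposition \ref{pr:pers}).

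Compared to these results, earlier stability guarantees for the coupled droop model concern a neighborhood of an operating point \cite{dpm,schiffer14}; our energy function is the one used in \cite{dpm}, without its kinetic term. Almost global synchronization under droop control was proved in \cite{seo} for lossless radial networks with constant voltages, and \cite{he} notes that global guarantees for standard droop control were confined to lossless networks with fixed amplitudes. Sufficient spectral conditions are known for dispatchable virtual oscillators \cite{colombino,he}, with explicit loading margins, and for Stuart-Landau networks \cite{ppr}. In those systems the coupling is linear in the voltage phasors, which is not the case here. Our instability proof builds on the test directions used for Kuramoto energies in \cite{lxb,mcrae,rew}. The new step is to let these directions depend on the voltage magnitudes, which gives the optimal constant (see Remark \ref{rem:kur}).

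Section \ref{sec:pre} collects the tools and the model, and Section \ref{sec:model} describes the structure of the closed loop. Sections \ref{sec:lossless} and \ref{sec:lossy} treat lossless and lossy networks. Section \ref{sec:ex} contains examples, including the proof of optimality, and Section \ref{sec:con} concludes.\\[1mm]
{\bf Notation}\\
We write $\R_+=[0,\infty)$, $\T=\R/2\pi\mathbb Z$ and $X=\R^n_+\times\T^n$. The set $\intX$ consists of the states $(V,\theta)$ with all $V_i>0$. The imaginary unit is $\iota$, a bar denotes complex conjugation, and products of vectors are taken entrywise. A sum over $\{i,j\}$ counts each power line once.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Preliminaries}
Let $F$ be real analytic on an open subset of $\R^n\times\T^n$, let $D$ be a constant positive diagonal matrix, and suppose that the solutions of
\begin{equation}\label{eq:grad}
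\dot y=-D\nabla F(y)
\end{equation}
exist for all $t\ge0$. A {\em strict saddle} is a critical point of $F$ at which the Hessian has a negative eigenvalue. The Jacobian of \eqref{eq:grad} has a positive eigenvalue at such a point.

\begin{lemma}[\cite{absil,lee,loj}]\label{lem:loj}
System \eqref{eq:grad} has the following properties.
\begin{enumerate}[(i)]
\item For each critical point $p$ there are a ball around $p$ and constants $C>0$, $\alpha\in(0,1)$ such that any piece of trajectory in the ball, from $y_0$ to $y_1$, has length at most $C[\varphi(y_0)-\varphi(y_1)]$. Here $\varphi(y)={\rm sgn}(F(y)-F(p))\,|F(y)-F(p)|^\alpha$.
\item A trajectory that stays in a compact set converges to a critical point. Every local minimum of $F$ is Lyapunov stable.
\item The initial states whose trajectories converge to a strict saddle form a Lebesgue null set.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{bcr}]\label{lem:sa}
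Let $Z\subset\R^a\times\R^{a'}$ be semialgebraic. Either the projection of $Z$ to $\R^a$ is a nowhere dense null set, or $Z$ contains the graph of a smooth map defined on a nonempty open subset of $\R^a$.
\end{lemma}

We also use that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

\subsection{Problem formulation}
Consider a connected network of $n\ge2$ buses, each with an inverter. Line $\{i,j\}$ has susceptance $-\beta_{i,j}<0$ and conductance $G_{i,j}$. Let $\mathcal N_i$ be the set of neighbors of bus $i$. Put $\beta_i=\beta_i^{sh}+\sum_{j\in\mathcal N_i}\beta_{i,j}$ and $G_i=G_i^{sh}+\sum_{j\in\mathcal N_i}G_{i,j}$, where $\beta_i^{sh}\ge0$ and $G_i^{sh}$ describe an impedance load. The vector of all line and shunt conductances is denoted by $G$; their signs will play no role. With $\theta_{i,j}=\theta_i-\theta_j$, the injected powers are
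\begin{equation}\label{eq:ac}
\begin{aligned}
P_i&=G_iV_i^2+\sum_{j\in\mathcal N_i}V_iV_j(\beta_{i,j}\sin\theta_{i,j}-G_{i,j}\cos\theta_{i,j}),\\
Q_i&=\beta_iV_i^2-\sum_{j\in\mathcal N_i}V_iV_j(\beta_{i,j}\cos\theta_{i,j}+G_{i,j}\sin\theta_{i,j}).
\end{aligned}
\end{equation}
The closed loop is
\begin{equation}\label{eq:sys}
\tau_i\dot V_i=-k_iV_i(V_i-V_i^\ast)-Q_i+q_i,\qquad
\dot\theta_i=\omega_i-m_iP_i+\nu_i(t),
\end{equation}
with $\tau_i,k_i,V_i^\ast,m_i>0$. Here $\omega_i$ is the no-load frequency in a rotating frame, which includes the active power setpoint. The constant $q_i\in[0,1]$ is a reactive power offset and $\nu_i$ is a frequency jitter. For $q=0$ the voltage equation is that of \cite{jsj}. The network is {\em nominal} if $G=0$ and $\omega=0$.

System \eqref{eq:sys} is invariant under a common rotation of all angles. An equilibrium modulo rotation has constant voltages, constant relative angles and a common frequency.

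\begin{definition}
System \eqref{eq:sys} with $\nu=0$ {\em synchronizes almost globally} if, modulo rotation, it has an exponentially stable equilibrium in $\intX$ that attracts Lebesgue almost every initial state.
\end{definition}

Let $A$ be the symmetric matrix with $A_{i,i}=k_i+\beta_i$, with $A_{i,j}=-\beta_{i,j}$ on lines, and with zeros elsewhere. It is strictly diagonally dominant, hence positive definite. Put $b_i=k_iV_i^\ast$. The equilibrium of the decoupled model is the positive vector $V^e=A^{-1}b$, and the {\em synchronous state} is the circle
$$\mathcal S=\{(V^e,\theta):\theta_1=\dots=\theta_n\}.$$
Define
\begin{equation}\label{eq:par}
c_{i,j}=\beta_{i,j}V^e_iV^e_j,\qquad \kappa_i=b_iV_i^e,\qquad s_i=\frac{(A^{-1})_{i,i}\,b_i}{V_i^e}.
\end{equation}
Since $V_i^e=\sum_j(A^{-1})_{i,j}b_j$, the number $s_i$ is the share of $V_i^e$ supplied by bus $i$ itself. Let $L$ be the graph Laplacian with weights $c_{i,j}$, and set
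$$\lambda=\text{the smallest positive eigenvalue of }\diag(\kappa)^{-1}L.$$
If $k_i=k$, $V_i^\ast=V^\ast$ and $\beta_i^{sh}=0$ for all $i$, then $\lambda=\lambda_2/k$, where $\lambda_2$ is the algebraic connectivity for the weights $\beta_{i,j}$. In that case $\lambda\ge1/2$ reads $k\le2\lambda_2$.

\section{Coupled dynamics as a Lotka-Volterra system}\label{sec:model}
Substituting \eqref{eq:ac} in \eqref{eq:sys} gives $\tau_i\dot V_i=V_if_i+q_i$, with the growth rates
\begin{equation}\label{eq:f}
f_i=b_i-A_{i,i}V_i+\re(e^{-\iota\theta_i}w_i),\qquad
w_i=\sum_{j\in\mathcal N_i}(\beta_{i,j}+\iota G_{i,j})V_je^{\iota\theta_j}.
\end{equation}
In ecological terms, $q_i$ is an immigration rate. We need the boundedness result of \cite{jsj} in the following form.

\begin{proposition}\label{pr:bd}
The sets $X$ and $\intX$ are forward invariant. There is an $R$, independent of $G,\omega,q,\nu$, such that $\mathcal K=\{(V,\theta)\in X:\tau^\top V\le R\}$ is forward invariant and is reached within time $\tau^\top V(0)$.
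\end{proposition}
\begin{proof}
Invariance follows from $\tau_i\dot V_i\ge V_if_i$. The conductances cancel in $\sum_iV_if_i$, so $\frac{d}{dt}\tau^\top V\le n+b^\top V-V^\top AV$. For large $R$ this is at most $-1$ whenever $\tau^\top V\ge R$.
\end{proof}

Consider the energy
$$U=\frac12\sum_iA_{i,i}V_i^2-\sum_{\{i,j\}}\beta_{i,j}V_iV_j\cos\theta_{i,j}-b^\top V,\qquad U_q=U-\sum_iq_i\ln V_i.$$
We use the normalized variables and the quadratic form
$$r_i=V_i/V_i^e,\qquad u_i=e^{\iota\theta_i},\qquad z_i=r_iu_i,\qquad
\En(\xi)=\sum_{\{i,j\}}c_{i,j}|\xi_i-\xi_j|^2.$$

\begin{proposition}\label{pr:grad}
In the coordinates $y=(x,\theta)$ with $V_i=x_i^2$, the nominal network is
$$\dot y=-D\nabla U_q+(0,\nu),\qquad D=\diag\Big(\frac1{4\tau_1},\dots,\frac1{4\tau_n},m_1,\dots,m_n\Big).$$
Moreover,
\begin{equation}\label{eq:U}
U=\frac12\En(z)+\frac12\sum_i\kappa_i(r_i-1)^2-\frac12\sum_i\kappa_i .
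\end{equation}
Thus $U$ attains its minimum over $X$ exactly on $\mathcal S$, and this minimum is nondegenerate modulo rotation.
\end{proposition}
\begin{proof}
For $G=0$ we have $\partial U/\partial V_i=-f_i$ and $\partial U/\partial\theta_i=P_i$, which gives the first claim. The matrix $\diag(V^e)A\diag(V^e)$ has off-diagonal entries $-c_{i,j}$ and row sums $\kappa_i$. It therefore equals $L+\diag(\kappa)$, and \eqref{eq:U} follows. On $\mathcal S$, the Hessian of \eqref{eq:U} in a direction $(\rho,\phi)$ of $(r,\theta)$ is $\En(\rho)+\En(\phi)+\sum_i\kappa_i\rho_i^2$.
\end{proof}

For $q=0$ the energy is analytic in $(x,\theta)$ also where voltages vanish, so Lemma \ref{lem:loj} applies up to the boundary of $X$.

\section{Analysis: The case of lossless network}\label{sec:lossless}
The next proposition is the main step. It concerns the states at which the voltage equations are at rest, and it allows arbitrary active powers.

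\begin{proposition}\label{pr:key}
Let $G=0$. Suppose that $(V,\theta)\in\intX\setminus\mathcal S$, that $f_i=0$ for all $i$, and that the Hessian of $U$ at $(V,\theta)$ is positive semidefinite. Then
\begin{equation}\label{eq:key}
\Big(\lambda-\frac12\Big)\En(z)<\sum_i\frac{P_i^2}{\kappa_ir_i^2}.
\end{equation}
In particular, if $\lambda\ge1/2$, every critical point of $U$ in $\intX\setminus\mathcal S$ is a strict saddle.
\end{proposition}
\begin{proof}
{\em Step 1: balance equations.} Differentiating \eqref{eq:U} with respect to $r_i$ and $\theta_i$ gives
\begin{equation}\label{eq:bal}
\bar u_i(Lz)_i=\kappa_i(1-r_i)+\iota P_i/r_i .
\end{equation}
The real part of the left side is $\sum_jc_{i,j}(r_i-r_j\cos\theta_{i,j})$, which is nonnegative where $r_i$ is largest. Hence $0<r_i\le1$ for all $i$. Also, $z$ is not constant, since otherwise \eqref{eq:bal} would place the state in $\mathcal S$. Multiplying the real part of \eqref{eq:bal} by real numbers $g_i$ and summing, we get
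\begin{equation}\label{eq:test}
\sum_{\{i,j\}}c_{i,j}\big[(r_i-r_j)(g_i-g_j)+(r_ig_j+r_jg_i)(1-\cos\theta_{i,j})\big]=\sum_i\kappa_ig_i(1-r_i).
\end{equation}
The choice $g=r$ gives $\En(z)=\sum_i\kappa_ir_i(1-r_i)$.

{\em Step 2: the spectral gap.} The matrix $M=\diag(\kappa)^{-1/2}L\diag(\kappa)^{-1/2}$ satisfies $M^2\succeq\lambda M$. With \eqref{eq:bal}, this yields
$$\lambda\En(z)\le\sum_i\frac{|(Lz)_i|^2}{\kappa_i}=\sum_i\kappa_i(1-r_i)^2+\sum_i\frac{P_i^2}{\kappa_ir_i^2}.$$
Subtracting $\frac12\En(z)=\frac12\sum_i\kappa_ir_i(1-r_i)$, we see that \eqref{eq:key} follows from
\begin{equation}\label{eq:goal}
\sum_i\kappa_i(1-r_i)(3r_i-2)>0 .
\end{equation}

{\em Step 3: two test directions.} Along the line $(r+t\rho,\theta+t\phi)$, the first two derivatives of $z$ at $t=0$ are $\xi=(\rho+\iota r\phi)u$ and $(2\iota\rho\phi-r\phi^2)u$. By \eqref{eq:U} and \eqref{eq:bal}, the second derivative of $U$ is
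\begin{equation}\label{eq:H}
H(\xi)=\En(\xi)+\sum_i\Big[\kappa_i\rho_i^2-\kappa_i\frac{1-r_i}{r_i}(r_i\phi_i)^2+\frac{2P_i}{r_i}\rho_i\phi_i\Big].
\end{equation}
Every $\xi\in\mathbb C^n$ arises in this way. Define
$$v(r)=6-3r^2,\qquad h(r)=r+2r^2,\qquad g(r)=\frac{4h(r)^2}{r}=4r(1+2r)^2,$$
and let $v,h,g$ also denote the vectors of their values at $r_1,\dots,r_n$. For $a\in\{1,\iota\}$ take $\xi^a=av-\bar a\,hu^2$. This corresponds to
$$\rho=(v-h)\re(a\bar u),\qquad r\phi=(v+h)\im(a\bar u).$$
The pair $(\re(a\bar u_i),\im(a\bar u_i))$ is $(\cos\theta_i,-\sin\theta_i)$ for $a=1$ and $(\sin\theta_i,\cos\theta_i)$ for $a=\iota$. Hence the terms with $P_i$ cancel in $H(\xi^1)+H(\xi^\iota)$. Since $\xi^1=v-hu^2$ and $\xi^\iota=\iota(v+hu^2)$, the parallelogram law gives
\begin{equation}\label{eq:sum}
0\le2\En(v)+2\En(hu^2)+\sum_i\kappa_i\Big[(v_i-h_i)^2-\frac{1-r_i}{r_i}(v_i+h_i)^2\Big].
\end{equation}

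{\em Step 4: an estimate on each line.} The contribution of line $\{i,j\}$ to $\En(v)+\En(hu^2)$ is $c_{i,j}$ times
$$(v_i-v_j)^2+(h_i-h_j)^2+4h_ih_j(1+\cos\theta_{i,j})(1-\cos\theta_{i,j}).$$
On $[0,1]$ we have $g'-(v')^2-(h')^2=3+24r-4r^2>0$. By the Cauchy-Schwarz inequality,
$$(v_i-v_j)^2+(h_i-h_j)^2\le(r_i-r_j)\int_{r_j}^{r_i}\big((v')^2+(h')^2\big)\,dr\le(r_i-r_j)(g_i-g_j),$$
and the last inequality is strict if $r_i\ne r_j$. Furthermore,
$$4h_ih_j(1+\cos\theta_{i,j})\le8h_ih_j=2\sqrt{r_ig_j\,r_jg_i}\le r_ig_j+r_jg_i,$$
and the first inequality is strict if $\cos\theta_{i,j}<1$. Some line has $z_i\neq z_j$, so \eqref{eq:test} gives
\begin{equation}\label{eq:edge}
\En(v)+\En(hu^2)<\sum_i\kappa_ig_i(1-r_i).
\end{equation}

{\em Step 5: an estimate at each bus.} We have $v-h=(1-r)(6+5r)$ and $v+h=6+r-r^2$. Thus \eqref{eq:sum} and \eqref{eq:edge} imply $\sum_i\kappa_i(1-r_i)\Phi(r_i)>0$, where
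\begin{align*}
\Phi(r)&=8r(1+2r)^2+(1-r)(6+5r)^2-\frac{(6+r-r^2)^2}{r}\\
&=6r^3-r^2+43r+24-\frac{36}{r}=(3r-2)W(r)
\end{align*}
and $W(r)=2r^2+r+15+18/r$. On $(0,1]$ the function $W$ is positive, and $W'=4r+1-18/r^2<0$. Therefore $(3r-2)W(r)\le(3r-2)W(2/3)$ on $(0,1]$. Since $1-r_i\ge0$, this proves \eqref{eq:goal}, and hence \eqref{eq:key}.

At a critical point $P=0$, so \eqref{eq:key} is impossible for $\lambda\ge1/2$.
\end{proof}

\begin{remark}\label{rem:kur}
Write $(r_i-1)^2=\min_{|\zeta_i|=1}|z_i-\zeta_i|^2$ in \eqref{eq:U} and minimize over $z$ first. The result is a Kuramoto energy in $\zeta$. Its Laplacian, normalized by $\kappa$, has the eigenvalues $\mu/(1+\mu)$, where $\mu$ runs over the spectrum of $M$. The criterion of \cite{mcrae,rew} asks that the nonzero ones have ratio less than $2$. This holds on all graphs when $\lambda\ge1$, but fails for $\lambda<1$ as soon as the largest $\mu$ is large enough. Proposition \ref{pr:key} reaches the optimal value $1/2$. It also applies under load: \eqref{eq:key} holds at every stable operating point in $\intX\setminus\mathcal S$ of a lossless network with $q=0$, whatever $\omega$ is.
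\end{remark}

We can now describe the nominal network globally.

\begin{theorem}\label{th1}
Consider a nominal network with $q=0$ and $\nu=0$. Every trajectory converges to an equilibrium, and the following hold.
\begin{enumerate}[(a)]
\item If $\lambda\ge1/2$, all equilibria in $\intX\setminus\mathcal S$ are unstable, and for almost every initial state the limit lies in $\mathcal S$ or has a zero voltage.
\item If $s_i>1/2$, then $V_i$ has a positive limit for every initial state in $\intX$.
\item If $s_i<1/2$, then $V_i\to0$ exponentially for a nonempty open set of initial states in $\intX$.
\end{enumerate}
In particular, the network synchronizes almost globally if $\lambda\ge1/2$ and all $s_i>1/2$.
\end{theorem}
\begin{proof}
Convergence and (a) follow from Lemma \ref{lem:loj} and Propositions \ref{pr:bd}--\ref{pr:key}.

For (b) and (c), let $\hat V=V^e-(b_i/s_i)A^{-1}e_i$, where $e_i$ is the $i$th unit vector. Then $\hat V_i=0$ and $(A\hat V)_j=b_j$ for $j\ne i$. The matrix $A$ with row and column $i$ deleted has a nonnegative inverse, so $\hat V_j>0$ for $j\neq i$. The $i$th entry of $A\hat V$ gives
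\begin{equation}\label{eq:hat}
b_i-\sum_{j\in\mathcal N_i}\beta_{i,j}\hat V_j=b_i\Big(2-\frac1{s_i}\Big).
\end{equation}

(b) Suppose that a trajectory in $\intX$ converges to an equilibrium $(V,\theta)$ with $V_i=0$. For $j\ne i$, either $V_j=0$ or $f_j=0$, and in both cases $(AV)_j\le b_j$. The same nonnegative inverse gives $V\le\hat V$. By \eqref{eq:f} and \eqref{eq:hat}, $f_i\ge b_i(2-1/s_i)>0$ at the limit. Then $V_i(t)$ eventually increases, a contradiction.

(c) Let $p$ be the state with $V=\hat V$, $\theta_i=\pi$ and $\theta_j=0$ for $j\ne i$. By \eqref{eq:hat}, $f_i(p)<0$. Write
$$U=U|_{V_i=0}-V_i\big(f_i+\tfrac12A_{i,i}V_i\big).$$
On $X$ we have $U\ge\frac12V^\top AV-b^\top V$, with equality at $p$, and $\hat V$ minimizes the right side subject to $V_i=0$. So the first term is at least $U(p)$. The second term, with its sign, is nonnegative near $p$. Hence $p$ is a local minimum, and it is Lyapunov stable by Lemma \ref{lem:loj}. Trajectories that start close to $p$ therefore satisfy $f_i\le f_i(p)/2<0$ for all time.
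\end{proof}

\section{Analysis: The case of lossy network}\label{sec:lossy}
In Theorem \ref{th1}(c), the dying bus is in antiphase with its neighbors. Its active power vanishes with its voltage, so the frequency droop stops correcting the angle. This section gives two ways of removing this failure. Both tolerate conductances and unequal no-load frequencies, for which the gradient structure is lost.

\subsection{Reactive power offset}
Fix the graph, the shunts $\beta^{sh}_i$ and the constants $\tau_i,m_i$. By the {\em data} we mean the numbers $(\beta_{i,j},A_{i,i},b_i)$. They range over an open set and correspond diffeomorphically to $(\beta_{i,j},k_i,V_i^\ast)$.

\begin{proposition}\label{pr:morse}
Fix $q$. For all data outside a nowhere dense null set, every critical point of $U_q$ in $\intX$ is nondegenerate modulo rotation.
\end{proposition}
\begin{proof}
Use the coordinates $y=(V,\theta)$ with $\theta_n=0$, and let $H$ be the Hessian matrix of $U_q$. The conditions $\nabla U_q=0$, $H\zeta=0$, $\zeta\ne0$ are semialgebraic in the data, $V$, $\cos\theta$, $\sin\theta$ and $\zeta$. If the claim fails, Lemma \ref{lem:sa} gives solutions $y,\zeta$ that depend smoothly on the data in an open set. Let a prime denote the derivative in a direction $(\beta',b')$, with all $A_{i,i}$ fixed. Then
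$$Hy'+\nabla\Delta=0,\qquad \Delta=-\sum_{\{i,j\}}\beta'_{i,j}V_iV_j\cos\theta_{i,j}-b'^\top V.$$
So every $(\rho,\phi)\in\ker H$ is orthogonal to $\nabla\Delta$ for all $(\beta',b')$. This means that
\begin{equation}\label{eq:ker}
\rho=0,\qquad(\phi_i-\phi_j)\sin\theta_{i,j}=0\quad\text{on every line}.
\end{equation}
In particular $\zeta=(0,\phi)$ with $\phi$ nonconstant. Choose a line $\{i,j\}$ with $\phi_i\ne\phi_j$; it has $\sin\theta_{i,j}=0$. Take $\beta'_{i,j}=1$, $b_i'=-V_j\cos\theta_{i,j}$, $b'_j=-V_i\cos\theta_{i,j}$, and all other components zero. Then $\nabla\Delta=0$, so $y'\in\ker H$, and $y'$ also satisfies \eqref{eq:ker}. Differentiating $H\zeta=0$ gives $\zeta^\top H'\zeta=0$. On the other hand, $\zeta^\top H'\zeta$ is the derivative, with $\phi$ held fixed, of
$$\sum_{\{a,l\}}\beta_{a,l}V_aV_l\cos\theta_{a,l}\,(\phi_a-\phi_l)^2 .$$
By \eqref{eq:ker} for $y'$, the voltages and the cosines have zero derivative. Hence $\zeta^\top H'\zeta=\pm V_iV_j(\phi_i-\phi_j)^2\ne0$, a contradiction.
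\end{proof}

\begin{theorem}\label{th2}
Let $\nu=0$. For any data with $\lambda\ge1/2$, there are a neighborhood $\mathcal D$ of these data and $q_0>0$ such that the following hold for each $q\in(0,q_0)^n$.
\begin{enumerate}[(a)]
\item For all data in $\mathcal D$, the nominal network synchronizes almost globally.
\item For all data in $\mathcal D$ outside a nowhere dense null set, there is $\varepsilon>0$ such that \eqref{eq:sys} synchronizes almost globally whenever $\|G\|+\|\omega\|<\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\|G\|\le1$ we have $f_i\ge-C$ on $\mathcal K$, for some $C>0$. So $\tau_i\dot V_i\ge q_i/2$ when $V_i\le q_i/(2C)$. Every trajectory therefore enters and remains in the compact set
$$\mathcal K_q=\{(V,\theta)\in\mathcal K:V_i\ge q_i/(2C)\text{ for all }i\},$$
and all equilibria lie in its interior. We work modulo rotation.

(a) By the implicit function theorem, $\mathcal S$ has an open neighborhood in which, for nearby data and small $q$, the function $U_q$ has exactly one critical point, a nondegenerate minimum. We claim that all other critical points are strict saddles if $\mathcal D$ and $q_0$ are small.

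At a critical point with positive semidefinite Hessian, we have $\partial^2U_q/\partial\theta_i^2=V_i\re(e^{-\iota\theta_i}w_i)\ge0$ and $f_i=-q_i/V_i\le0$. By \eqref{eq:f}, $V_i\ge b_i/A_{i,i}$. Also $V^\top AV\le n+b^\top V$, by the proof of Proposition \ref{pr:bd}. These bounds do not depend on $q$. If the claim failed, we could let $q\to0$ and let the data tend to the given ones. A subsequence would converge to a critical point of $U$ in $\intX\setminus\mathcal S$ with positive semidefinite Hessian, against Proposition \ref{pr:key}. The claim and Lemma \ref{lem:loj} give (a).

(b) We use a standard perturbation argument; compare \cite{ap}. Take data as in Proposition \ref{pr:morse}. Then $U_q$ has finitely many critical points $p_l$. They are hyperbolic zeros of the nominal vector field $Y_0$, and exactly one is stable. On $\mathcal K_q$ we have, for some $c>0$,
$$\nabla U_q^\top Y_0\le-c\|\nabla U_q\|^2,\qquad\|\nabla U_q(y)\|\ge c\min_l{\rm dist}(y,p_l).$$
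Let $\eta=\|G\|+\|\omega\|$ be small. The vector field $Y$ of \eqref{eq:sys} has hyperbolic zeros $\tilde p_l=p_l+O(\eta)$, each with as many unstable directions as $p_l$. Put $\Theta(y)=y+\sum_l\chi_l(y)(\tilde p_l-p_l)$. Here the $\chi_l$ are fixed smooth functions, equal to $1$ near $p_l$, with small disjoint supports inside $\mathcal K_q$. For small $\eta$, $\Theta$ is a diffeomorphism of $\mathcal K_q$.

The field $\tilde Y=(\partial\Theta/\partial y)^{-1}\,Y\circ\Theta$ differs from $Y_0$ by $O(\eta)$ in the $C^1$ norm, and both vanish at each $p_l$. Hence $\|\tilde Y-Y_0\|=O(\eta)\|\nabla U_q\|$, and $\nabla U_q^\top\tilde Y\le-\frac c2\|\nabla U_q\|^2$ for small $\eta$. By LaSalle's principle, every trajectory of $Y$ converges to some $\tilde p_l$. The stable manifolds of the unstable ones are null sets.
\end{proof}

\subsection{Frequency jitter}
We return to the exact Lotka-Volterra form $q=0$ and perturb the frequencies instead.

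\begin{assumption}\label{ass:j}
We have $q=0$, and there are $\delta,T>0$ such that each $\nu_i$ is constant on the intervals $[lT,(l+1)T)$, $l=0,1,\dots$. Its values there are uniformly distributed on $[-\delta,\delta]$, and are independent over $i$ and $l$.
\end{assumption}

The next proof uses the invasion-rate and drift arguments of \cite{hajek,sba}. The feature specific to power networks is that the angle of a dead bus decorrelates from the rest of the network. Its neighbors then have no effect on its mean growth rate.

\begin{proposition}\label{pr:pers}
Let Assumption \ref{ass:j} hold, let $\lambda$ be arbitrary, and let $(G,\omega)$ range over any compact set. There are constants $C,\gamma>0$ and a compact set $\mathcal C\subset\mathcal K\cap\intX$ such that, for every initial state in $\intX$ and all $\eta>0$,
$$\limsup_{t\to\infty}\,\Pr\big(\min_iV_i(t)\le\eta\big)\le C\eta^\gamma,$$
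and almost surely the state lies in $\mathcal C$ at infinitely many multiples of $T$. In particular, almost surely no voltage tends to zero.
\end{proposition}
\begin{proof}
By Proposition \ref{pr:bd} we may start in $\mathcal K$. For an integer $N$, put $J_i=\tau_i^{-1}\int_0^{NT}f_i\,dt$, so that $V_i(NT)=V_i(0)e^{J_i}$.

Suppose first that $V_i(0)=0$. Then $V_i$ and $P_i$ remain zero, and $\theta_i(t)=\theta_i(0)+\omega_it+\int_0^t\nu_i$. The other equations do not involve $\theta_i$, so $w_i(t)$ is independent of $\nu_i$. We have
$$\big|\Ex\, e^{-\iota\int_0^t\nu_i}\big|\le\chi^{\lfloor t/T\rfloor},\qquad\chi=\frac{|\sin\delta T|}{\delta T}<1 .$$
If $C_0$ bounds all $|w_i|$ on $\mathcal K$, then \eqref{eq:f} gives $\tau_i\Ex J_i\ge b_iNT-C_0T/(1-\chi)$. Fix $N$ so that this yields $\Ex J_i\ge2$ for every $i$.

The quantity $J_i$ is a continuous function of the initial state, of $(G,\omega)$ and of the $nN$ jitter values, all of which range over compact sets. So there are $C_1\ge1$ and $v_0>0$ such that $|J_i|\le C_1$ always, and $\Ex J_i\ge1$ whenever $V_i(0)\le v_0$. Put $\gamma=1/(2C_1^2)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get $\Ex e^{-\gamma J_i}\le1-\gamma/2$ whenever $V_i(0)\le v_0$. Hence $Z=\sum_iV_i^{-\gamma}$ satisfies
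\begin{equation}\label{eq:drift}
\Ex Z(NT)\le(1-\gamma/2)Z(0)+C_2,\qquad C_2=ne^{\gamma C_1}v_0^{-\gamma},
\end{equation}
for all initial states in $\mathcal K\cap\intX$. Between multiples of $NT$, the value of $Z$ changes by a bounded factor. Iterating \eqref{eq:drift} thus gives $\limsup_t\Ex Z(t)\le C$, and the first claim follows from Markov's inequality.

Let $\mathcal C=\{y\in\mathcal K:Z\le4C_2/\gamma\}$. Outside $\mathcal C$, the right side of \eqref{eq:drift} is at most $(1-\gamma/4)Z(0)$. So the probability of avoiding $\mathcal C$ at the times $0,NT,\dots,lNT$ is at most $(1-\gamma/4)^l\gamma Z(0)/(4C_2)$, which tends to zero. The Markov property gives infinitely many visits.
\end{proof}

Next we treat $\nu$ as a control. A control is {\em admissible} if it is constant on each period of length $T$ and takes values in $[-\delta,\delta]^n$.

\begin{proposition}\label{pr:reach}
Consider a nominal network with $q=0$ and $\lambda\ge1/2$, and let $\delta,T>0$. Every state in $\intX$ can be steered into any neighborhood of $\mathcal S$ by an admissible control in finitely many periods.
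\end{proposition}
\begin{proof}
Use the coordinates of Proposition \ref{pr:grad}. Let $\mathcal R\subset\intX$ be the set of states reachable at multiples of $T$. Its closure is compact and, by continuity, is mapped into itself by every admissible control over one period. Let $p$ minimize $U$ on this closure. The control $\nu=0$ shows that $p$ is a critical point. It suffices to prove that $p\in\mathcal S$.

Suppose that $V_i=0$ at $p$. Using $\nu_i$ alone, we can turn $\theta_i$ to any value without changing $U$ or the other coordinates. By \eqref{eq:f}, we may thus assume $f_i(p)\ge b_i$. Take a closed ball of radius $d$ around $p$ on which $f_i\ge b_i/2$ and Lemma \ref{lem:loj}(i) holds. Apply $\nu=0$ from a state $y_0\in\mathcal R$ within distance $d/2$ of $p$. The positive voltage $V_i$ grows exponentially until the trajectory reaches the boundary of the ball, at a point $y_1$. Then $\varphi(y_1)\le\varphi(y_0)-d/(2C)$, which is negative if $y_0$ is close enough to $p$. So $U(y_1)<U(p)$, and this remains true at the next multiple of $T$. This contradicts the choice of $p$.

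Suppose now that $p\in\intX\setminus\mathcal S$, and let $H$ be the Hessian matrix there. Choose a basis with $DH\zeta_l=\mu_l\zeta_l$ that is orthonormal for the inner product given by $D^{-1}$. By Proposition \ref{pr:key}, we may take $\mu_1<0$. The voltage block of $H$ is positive definite, because it is congruent to $\partial^2U/\partial V^2$, which is strictly diagonally dominant with positive diagonal. So the angular part $\phi$ of $\zeta_1$ is nonzero. Write $(0,\phi)=\sum_la_l\zeta_l$; then $a_1=\sum_i\phi_i^2/m_i>0$. Under the constant control $\nu=s\phi$, for fixed $t$ and $s\to0$,
$$y(t)=p+s\sum_la_l\zeta_l\int_0^te^{-\mu_l\sigma}d\sigma+O(s^2),$$
and therefore
$$U(y(t))=U(p)+\frac{s^2}2\sum_{\mu_l\ne0}\frac{a_l^2(1-e^{-\mu_lt})^2}{\mu_l}+O(s^3).$$
The sum tends to $-\infty$ as $t\to\infty$. Take $t$ to be a large multiple of $T$, and then $s$ small. This gives $U(y(t))<U(p)$, again a contradiction.
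\end{proof}

\begin{theorem}\label{th3}
Let $\lambda\ge1/2$ and let $\mathcal O$ be a neighborhood of $\mathcal S$. There is $\delta_0>0$ such that for every $\delta\in(0,\delta_0)$ and $T>0$ there is $\varepsilon>0$ with the following property. If Assumption \ref{ass:j} holds and $\|G\|+\|\omega\|<\varepsilon$, then from every initial state in $\intX$, with probability one, the solution of \eqref{eq:sys} lies in $\mathcal O$ for all sufficiently large times.
\end{theorem}
\begin{proof}
By Proposition \ref{pr:grad}, for small $\eta>0$ the open set $\mathcal T=\{U<\min U+\eta\}$ has compact closure in $\mathcal O\cap\intX$ and no critical point on its boundary. So $\dot U<0$ on this boundary whenever $\delta$ and $\|G\|+\|\omega\|$ are less than some $\delta_0\le1$. In that case $\mathcal T$ is forward invariant.

Fix $\delta<\delta_0$ and $T$, and take $\mathcal C$ from Proposition \ref{pr:pers} for $\|G\|+\|\omega\|\le1$. By Proposition \ref{pr:reach}, each $y\in\mathcal C$ is steered into $\mathcal T$, in the nominal network, by a finite admissible control sequence. By continuity, this remains true for all nearby initial states, all nearby control sequences and all small $(G,\omega)$. The nearby sequences have positive probability. A finite cover of $\mathcal C$ gives $\varepsilon\in(0,\delta_0)$, $\pi_0>0$ and $N_0$ such that, for $\|G\|+\|\omega\|<\varepsilon$, every state in $\mathcal C$ reaches $\mathcal T$ within $N_0$ periods with probability at least $\pi_0$.

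Almost surely there are infinitely many visits to $\mathcal C$ spaced at least $N_0$ periods apart. By the strong Markov property, the probability that the first $l$ of them all fail to lead to $\mathcal T$ is at most $(1-\pi_0)^l$. This tends to zero.
\end{proof}

\begin{remark}
Large losses are allowed if their ratio to the susceptances is nearly uniform and the inputs are rotated as in \cite{debra,dpm}. For $\varrho\ge0$, replace $Q_i$ and $P_i$ in \eqref{eq:sys} by $(Q_i+\varrho P_i)/(1+\varrho^2)$ and $(P_i-\varrho Q_i)/(1+\varrho^2)$. By \eqref{eq:ac}, this divides every line and shunt coefficient $\beta+\iota G$ by $1+\iota\varrho$. All results apply to the new coefficients, and it is $G-\varrho\beta$ that must be small. The case $\varrho=1$ uses the voltage input $P_i+Q_i$ proposed in \cite{jsj}.
\end{remark}

\section{Examples}\label{sec:ex}
We first show that the constant $1/2$ cannot be lowered. The computation is a discrete version of the Eckhaus stability analysis \cite{tb}.

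\begin{proposition}\label{pr:ring}
Consider a nominal ring of $n\ge5$ buses with equal lines, $k_i=V_i^\ast=1$, no shunts, $q=0$ and $\nu=0$. Put $\alpha=2\pi/n$. If
$$\lambda<\frac{\cos\alpha}{1+\cos\alpha},$$
then the state $V_j=1/(1+\lambda)$, $\theta_j=j\alpha$ is a nondegenerate local minimum of $U$ modulo rotation. Consequently, Theorems \ref{th1}(a), \ref{th2} and \ref{th3} are false with any smaller constant in place of $1/2$.
\end{proposition}
\begin{proof}
Here $V_j^e=\kappa_j=1$. If $\beta$ is the line weight, $L$ has the eigenvalues $\ell_l=2\beta(1-\cos l\alpha)$, with $l$ taken modulo $n$, and $\lambda=\ell_1$. Since $Lz=\lambda z$, equation \eqref{eq:bal} holds with $P=0$, and \eqref{eq:H} becomes
$$H(\xi)=\En(\xi)+\|\xi\|^2-(1+\lambda)\|\im(\bar u\xi)\|^2 .$$
Write $\xi_j=n^{-1/2}\sum_l\hat\xi_le^{\iota lj\alpha}$. Then $\|\im(\bar u\xi)\|^2=\frac14\sum_l|\hat\xi_{1+l}-\overline{\hat\xi_{1-l}}|^2$. Applying the Cauchy-Schwarz inequality with weights $1+\ell_{1\pm l}$ to the terms with $l\ne0$ gives
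$$H(\xi)\ge(1+\lambda)(\re\hat\xi_1)^2+\sum_{l\ne0}(1-\gamma_l)(1+\ell_{1+l})|\hat\xi_{1+l}|^2,$$
where
$$\gamma_l=\frac{1+\lambda}2\Big(\frac1{1+\ell_{1+l}}+\frac1{1+\ell_{1-l}}\Big).$$
For $l\ne0,\pm1$, both $\ell_{1\pm l}$ are at least $\lambda$, and one is larger because $n\ge5$. So $\gamma_l<1$. Since $\ell_0=0$ and $\ell_2=2\lambda(1+\cos\alpha)$, the inequality $\gamma_{\pm1}<1$ is equivalent to the hypothesis. Thus $H$ is positive except on the real multiples of $\iota u$, which generate the rotation.

The bound on $\lambda$ tends to $1/2$ as $n\to\infty$, and $\beta$ can be chosen to give any $\lambda>0$. A nondegenerate local minimum has a small forward invariant neighborhood that persists under small changes of the data and small $q,G,\omega,\nu$, as in the proof of Theorem \ref{th3}. This holds both here and at $\mathcal S$, which proves the last claim.
\end{proof}

\begin{remark}
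The conventional droop law $\tau_i\dot V_i=1-V_i-Q_i$ has the same slope at $V_i=1$, and its energy is $\frac12\En(z)+\sum_i(r_i-\ln r_i)$. On the same ring, its circulating state satisfies $\lambda r^2=1-r$. The Hessian there, multiplied by $r^2$, is the form above with $L$ replaced by $r^2L$, and hence $\lambda$ by $1-r$. So this state is stable on long rings for every $\lambda<2$. The range of gains that excludes stable loop flows on all graphs is therefore at least four times wider for quadratic droop than for conventional droop.
\end{remark}

Finally, extinction is not exceptional. The numbers $s_i$ are the diagonal entries of $(I+M)^{-1}$, so $\sum_is_i\le1+(n-1)/(1+\lambda)$. Hence every network with $n\ge3$ and $\lambda>n/(n-2)$ has a bus with $s_i<1/2$, and a stronger grid alone does not give almost global synchronization. For the nominal complete graph with identical controllers, equal lines and no shunts, we have $\lambda=n\beta/k$ and $s_i=(n+\lambda)/(n+n\lambda)$. Without offset or jitter, it synchronizes almost globally for $(n-2)\beta<k\le2n\beta$, and it loses a bus on an open set of initial states for $k<(n-2)\beta$.

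\section{Conclusions}\label{sec:con}
We have analyzed quadratic voltage droop together with first-order frequency droop, with no restriction on the angles. In a nominal network, two things can prevent almost global synchronization: a second stable equilibrium with positive voltages, and the extinction of a bus. The first is excluded on every connected graph by $\lambda\ge1/2$, and this constant is optimal. The second is governed by the shares $s_i$, and is removed by a small reactive power offset or by frequency jitter. The resulting global statements persist under small losses and loads, for generic data in the case of the offset. Explicit loading margins, filtered power measurements and the sharp threshold for conventional droop are not addressed here.

\end{document}
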